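\documentclass[11pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[authoryear,round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}

\begin{document}

\title[Clockwork best-response dynamics in random games]{Clockwork best-response dynamics in random games: a short proof of the convergence bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the bounds of Heinrich, Jang, Mungo, Pangallo, Scott, Tarbush, and Wiese on the probability that players who best-respond in a fixed cyclic order reach a pure Nash equilibrium of a game with i.i.d.\ atomless payoffs. The proof rests on an exact identity: this probability equals the expected fraction of action profiles that the players ever examine. Both bounds then follow from the birthday problem, with better constants and without the logarithmic factor of the original upper bound. As a separate application of the identity, we find the exact asymptotics of the probability as the number of players, or the number of actions of at least two players, tends to infinity.
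\end{abstract}
\maketitle

\section{Introduction}

Under the best-response dynamic, players revise their actions one at a time, each choosing what is best against the current actions of the others. In a finite potential game this leads to a pure Nash equilibrium \citep{MS}, but in other games play may cycle forever. In this paper we revisit the question of how often an equilibrium is reached when the playing sequence is \emph{clockwork}, meaning that the players move in a fixed cyclic order.

The question belongs to the study of random games, which goes back to \citet{GGN} and \citet{Dresher}, among others. Throughout, there are $n\ge2$ players, player $i$ has $m_i\ge2$ actions, payoffs are i.i.d.\ with an atomless distribution, and play starts at a uniformly random profile. Let $p$ be the probability that the clockwork dynamic reaches a pure Nash equilibrium, and let $q=\prod_i m_i/\max_i m_i$. As $q\to\infty$, an equilibrium exists with probability tending to $1-1/e$ \citep{RS}. Nevertheless $p\to0$, because the main theorem of \citet{H} states that
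\begin{equation}\label{eq:old}
\frac{1}{4\sqrt{nq}}\le p\le \frac{6n\sqrt{\log q}}{\sqrt q}.
\end{equation}

We know of no proof of \eqref{eq:old} other than the original one. \citet{WH} study the stronger requirement of convergence from every initial profile. For two players much more is known, including results on better responses \citep{ACH}, correlated payoffs \citep{MQS}, and cycle structure \citep{KLZ}. A different line of work asks whether \emph{some} best-response path leads to an equilibrium \citep{ACSZ,JSST1,JSST2}. This is the relevant question for a random playing sequence, but it does not settle the clockwork case.

The proof of \citet{H} couples three auxiliary processes: a random walk, a version of the walk with memory, and a further version with a planted equilibrium. It treats early and late convergence separately, tunes the cut-off time once for each bound, and obtains the lower bound by a symmetry argument for the walk conditioned on having no repetition.

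Our proof needs no auxiliary process, cut-off time, or conditioning. Say that a profile is \emph{examined} if at some time it is one of the options of the player who is moving. The key observation is that \emph{whether a profile is ever examined is independent of whether it is an equilibrium}. It follows at once that $p$ is the expected fraction of profiles that are examined. This fraction lies between $R/q$ and $n(R+1)/q$, where $R$ is the number of rounds completed before some player faces the same situation twice, and estimating $R$ is a birthday problem. The outcome is
\[
\frac{2}{3\sqrt{nq}}\le p\le\frac{3n}{\sqrt q},
\]
which implies \eqref{eq:old} for every $n$ and all $m_i$. The argument takes about a page and uses no outside result.

Two ingredients are retained from \citet{H}. One is to sum over the possible locations of the equilibrium, noting that an equilibrium is played as soon as it is an option; see the proof of their Lemma~2. The other is the birthday estimate for the environments of a single player, which is their Lemma~3. We reach that estimate by a direct count, which does the job of their first coupling. What we add is the independence observation and the resulting identity, which make the rest of their argument unnecessary.

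Section~\ref{sec:model} sets out the model and Section~\ref{sec:results} states the results. The complete proof of the bounds is in Sections~\ref{sec:proof} and~\ref{sec:lemmas}. Section~\ref{sec:large}, which that proof does not use, applies the same identity to show that $p\sim\sqrt{\pi\sum_i(m_i-1)/(2\prod_i m_i)}$ as $q\to\infty$.

\section{Best-response dynamics in games}\label{sec:model}

\subsection{Games}
The players are $[n]=\{1,\dots,n\}$, where $n\ge2$. Player $i$ has action set $[m_i]$, where $m_i\ge2$, and a payoff function $U_i$ on the set $\M=\prod_i[m_i]$ of \emph{profiles}. Deleting the $i$th coordinate of a profile $\ba$ gives the \emph{environment} $\ba_{-i}$ of player $i$. We write
\[
\mm=(m_1,\dots,m_n),\qquad \mu=\prod_i m_i,\qquad m^*=\max_i m_i,\qquad q=\frac{\mu}{m^*}.
\]
Player $i$ has $\mu/m_i\ge q$ environments, with equality if $m_i=m^*$. Note that $q\ge2^{n-1}$.

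\subsection{Lines and winners}
We describe best responses in the language of \citet{JSST1,JSST2}. The \emph{line} through $\ba$ in direction $i$ is the set of the $m_i$ profiles $\bx$ with $\bx_{-i}=\ba_{-i}$. So a line corresponds to a player together with one of her environments. The \emph{winner} of a line in direction $i$ is the profile on it that maximizes $U_i$; we only consider games in which winners are unique. A \emph{pure Nash equilibrium} (PNE) is a profile that wins all $n$ lines through it.

\subsection{Best-response dynamics}
Under the clockwork sequence, the player who moves at time $t\ge1$ is the $s(t)\in[n]$ with $s(t)\equiv t\pmod n$. \emph{Round} $r$ consists of the times $(r-1)n+1,\dots,rn$. Given an initial profile $\bA^0$, the dynamic is defined for $t\ge1$ by
\[
L^t=\text{the line through $\bA^{t-1}$ in direction $s(t)$},\qquad \bA^t=\text{the winner of $L^t$}.
\]

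\subsection{Convergence}
The dynamic \emph{converges} to a PNE $\bx$ if $\bA^t=\bx$ for some $t\ge1$. It never leaves a PNE, so it converges to at most one.

\subsection{Best-response dynamics on random games}
In the random game $G_{n,\mm}$, the payoffs $U_i(\ba)$ are i.i.d.\ with an atomless distribution. The initial profile $\bA^0$ is uniform on $\M$ and independent of the payoffs. Ties have probability zero, and different lines are decided by disjoint sets of payoffs. Hence \emph{the winners are independent, and each is uniform on its line}. In particular, any given profile is a PNE with probability $1/\mu$. We let $p$ denote the probability that the clockwork dynamic on $G_{n,\mm}$ converges to a PNE.

\section{Theoretical results}\label{sec:results}

\subsection{Games of any size}
Our main result is the following.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $m_1,\dots,m_n\ge2$,
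\[
\frac{2}{3\sqrt{nq}}\le p\le\frac{3n}{\sqrt q}.
\]
\end{theorem}

Since $q\ge2$, we have $3<6\sqrt{\log q}$. Since $n\le1+\log_2q$, we have $n/\sqrt q\to0$ as $q\to\infty$. We therefore recover the original theorem in full.

\begin{corollary}[{\citealp[Theorem 1]{H}}]
The bounds \eqref{eq:old} hold for all $n\ge2$ and $m_1,\dots,m_n\ge2$, and $p\to0$ as $q\to\infty$.
\end{corollary}

\subsection{Large games}
The identity behind Theorem~\ref{thm:main} is exact, so a finer birthday estimate closes the gap between the two bounds in large games.

\begin{theorem}\label{thm:sharp}
Along any sequence of pairs $(n,\mm)$ with $n\ge2$, all $m_i\ge2$, and $q\to\infty$,
\[
p\sim\sqrt{\frac{\pi}{2}\cdot\frac{\sum_i(m_i-1)}{\prod_i m_i}},
\]
in the sense that the ratio of the two sides tends to $1$.
\end{theorem}

We make three comments. (i) For two players with $m$ actions each, Theorem~\ref{thm:sharp} gives $p\sim\sqrt{\pi/m}$, in agreement with \citet[Proposition~3]{H}. (ii) For $n$ players with two actions each, it gives $p\sim\sqrt{\pi n/2^{n+1}}$. (iii) The value of $q$ alone does not determine the asymptotics. For example, $\mm=(m,m,m)$ and $\mm=(m^2,m^2)$ have the same $q$, but the ratio of their convergence probabilities tends to $\sqrt{3/2}$.

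\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Let $S=\bigcup_{t\ge1}L^t$ be the set of examined profiles, and let $R\ge1$ be the largest $k$ such that the lines $L^1,\dots,L^{kn}$ of the first $k$ rounds are distinct. We deduce the theorem from two lemmas, which are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:identity}
$p=\E|S|/\mu$.
\end{lemma}

\begin{lemma}\label{lem:birthday}
For every integer $j\ge0$, \ $1-nj^2/q\le\Pr[R>j]\le e^{-j^2/(2q)}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In a given game $L^t$ determines $L^{t+1}$, so no new line appears after the first repetition. Thus $S$ is a union of at most $n(R+1)$ lines, each of size at most $m^*$. It also contains $R$ distinct parallel lines of size $m^*$, and these are disjoint. So $m^*R\le|S|\le nm^*(R+1)$, and Lemma~\ref{lem:identity} gives
\[
\frac{\E R}{q}\le p\le\frac{n(\E R+1)}{q}.
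\]
Now $\E R=\sum_{j\ge0}\Pr[R>j]$. Both bounds in Lemma~\ref{lem:birthday} decrease in $j$, so
\[
\frac23\sqrt{\frac qn}=\int_0^{\sqrt{q/n}}\Bigl(1-\frac{ny^2}{q}\Bigr)dy\le\E R\le1+\int_0^\infty e^{-y^2/(2q)}\,dy=1+\sqrt{\frac{\pi q}{2}}.
\]
The theorem follows, since $2+\sqrt{\pi q/2}\le3\sqrt q$ for $q\ge2$.
\end{proof}

\subsection{Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Fix a profile $\bx$. To find out whether $\bx\in S$, run the dynamic and stop as soon as the current line $L^t$ contains $\bx$, \emph{before} looking up its winner. This procedure consults only $\bA^0$ and the winners of lines that miss $\bx$. Whether $\bx$ is a PNE depends only on the winners of lines through $\bx$. The two events are therefore independent.

A PNE wins every line through it, so the dynamic converges to it if and only if it lies in $S$. This happens for at most one PNE. Hence
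\[
p=\sum_{\bx\in\M}\Pr[\bx\in S\text{ and $\bx$ is a PNE}]=\sum_{\bx\in\M}\Pr[\bx\in S]\cdot\frac1\mu=\frac{\E|S|}{\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:birthday}]
Put $k=j+1$. For a list of profiles $(\bx^0,\dots,\bx^k)$, define
\[
\be_i^r=(x_1^r,\dots,x_{i-1}^r,\;x_{i+1}^{r-1},\dots,x_n^{r-1})\qquad(i\in[n],\ r\in[k]).
\]
The end-of-round profiles $(\bA^0,\bA^n,\dots,\bA^{kn})$ form this list if and only if $\bA^0=\bx^0$ and, for all $i$ and $r$, player $i$'s best response to $\be_i^r$ is $x_i^r$. In that case $\be_i^r$ is her environment in round $r$.

Call the list \emph{fresh} if $\be_i^1,\dots,\be_i^k$ are distinct for each $i$. For a fresh list, the conditions above prescribe $\bA^0$ and the winners of $k$ distinct lines in each direction, so
\begin{equation}\label{eq:fresh}
\Pr\bigl[(\bA^0,\bA^n,\dots,\bA^{kn})=(\bx^0,\dots,\bx^k)\bigr]=\mu^{-(k+1)}.
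\end{equation}
We have $R\ge k$ exactly when the end-of-round list is fresh. So $\Pr[R\ge k]$ is the proportion of all $\mu^{k+1}$ lists that are fresh.

For fixed $i$, the environments $\be_i^1,\dots,\be_i^k$ use disjoint sets of entries of the list. In a uniformly chosen list they are therefore independent and uniform on a set of size $\mu/m_i\ge q$. It follows that
\[
1-\frac nq\binom k2\le\Pr[R\ge k]\le\prod_{r=1}^{k-1}\max\Bigl\{1-\frac rq,\,0\Bigr\}\le\exp\Bigl\{-\frac1q\binom k2\Bigr\}.
\]
The first inequality is a union bound over players and pairs of rounds. The second considers only one player with $m_i=m^*$. Finally, $j^2/2\le\binom k2\le j^2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and hence of \eqref{eq:old}.

\subsection{Results for large games}\label{sec:large}
This section serves only to prove Theorem~\ref{thm:sharp}. Put $D=\sum_i(m_i-1)$ and $\lambda=D/\mu$. Then $\lambda\le n/q\le1$, and $\lambda\to0$ as $q\to\infty$. We need sharper estimates of $R$ and $|S|$.

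\begin{lemma}\label{lem:poisson}
Let $k\ge2$ be an integer and let $\nu=\lambda\binom k2$. Then
\[
\Pr[R\ge k]\le1/\nu\qquad\text{and}\qquad\bigl|\Pr[R\ge k]-e^{-\nu}\bigr|\le6k^3\lambda^2+k\lambda.
\]
\end{lemma}

\begin{lemma}\label{lem:overlap}
For every integer $k\ge1$,
\[
D\,\E\min\{R,k\}-\frac{k^2D^2}{2\mu}\le\E|S|\le D(\E R+2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For $y>0$, apply Lemma~\ref{lem:poisson} with $k=\lceil y/\sqrt\lambda\rceil$. The second estimate shows that $\Pr[\sqrt\lambda R\ge y]\to e^{-y^2/2}$. The first shows that $\Pr[\sqrt\lambda R\ge y]\le4/y^2$ for $y>1$, because then $k\ge2$ and $\binom k2\ge k^2/4$. Now set $K=\lceil\lambda^{-2/3}\rceil$, so that $K\sqrt\lambda\to\infty$. By dominated convergence, both $\sqrt\lambda\,\E R$ and $\sqrt\lambda\,\E\min\{R,K\}$ tend to $\int_0^\infty e^{-y^2/2}\,dy=\sqrt{\pi/2}$. Lemmas~\ref{lem:identity} and~\ref{lem:overlap} give
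\[
\sqrt\lambda\,\E\min\{R,K\}-\tfrac12K^2\lambda^{3/2}\le\frac{p}{\sqrt\lambda}\le\sqrt\lambda\,(\E R+2).
\]
Since $K^2\lambda^{3/2}\to0$, we conclude that $p\sim\sqrt{\pi\lambda/2}$.
\end{proof}

For Lemma~\ref{lem:poisson} we use the following case of the Chen--Stein bound.

\begin{proposition}[{\citealp[Theorem 1]{AGG}}]\label{prop:cs}
Let $W$ be the number of events that occur in a finite family $(E_\alpha)$. For each $\alpha$, let $B_\alpha$ be a set of indices containing $\alpha$ such that $E_\alpha$ is independent of the family $(E_\beta)_{\beta\notin B_\alpha}$. Then $|\Pr[W=0]-e^{-\E W}|\le b_1+b_2$, where
\[
b_1=\sum_\alpha\sum_{\beta\in B_\alpha}\Pr[E_\alpha]\Pr[E_\beta],\qquad b_2=\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\Pr[E_\alpha\cap E_\beta].
\]
\end{proposition}

We apply it to the repetitions that cannot be extended backwards in time. This is a standard device, used by \citet{AGG} for runs of heads and by \citet{ACHales} for random shift registers. See also \citet{Pemantle} for the first repetition time in the related model of a random map with several arguments.

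\begin{proof}[Proof of Lemma \ref{lem:poisson}]
Choose the list $(\bX^0,\dots,\bX^k)$ uniformly, so that it is fresh with probability $\Pr[R\ge k]$. For $\alpha=(i,r,r')$ with $i\in[n]$ and $1\le r<r'\le k$, let
\[
E_\alpha=\bigl\{\be_i^r=\be_i^{r'}\text{ and }X_i^{r-1}\ne X_i^{r'-1}\bigr\}.
\]
Then $\Pr[E_\alpha]=(m_i-1)/\mu$, so the number $W$ of these events that occur has mean $\nu$.

A fresh list has $W=0$. Suppose that $W=0$ but the list is not fresh, and choose a coincidence $\be_i^r=\be_i^{r'}$, $r<r'$, for which the time $(r-1)n+i$ is least. Since $E_{(i,r,r')}$ fails, the whole profiles just before these two moves agree. The two preceding moves then give an earlier coincidence, unless $i=r=1$. So $\bX^0=\bX^{r'-1}$ for some $r'\ge2$, an event of probability at most $k/\mu\le k\lambda$. Thus
\begin{equation}\label{eq:W}
\Pr[W=0]-k\lambda\le\Pr[R\ge k]\le\Pr[W=0].
\end{equation}

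Next we show that any two of the events are independent or disjoint. Call $(X_h^0,\dots,X_h^k)$ \emph{column} $h$. The event $E_{(i,r,r')}$ compares one pair of entries in each column $h$: those in positions $(r,r')$ if $h<i$, and those in positions $(r-1,r'-1)$ if $h\ge i$. The columns are independent. Within a column, the comparisons of two different pairs are independent, as one sees by conditioning on the shared entry if there is one. So the events indexed by distinct triples $(i,r,r')$ and $(j,v,v')$, with $i\le j$, are independent unless they compare the same pair in some column. This forces $i<j$, and it forces $(v,v')$ to be $(r,r')$ or $(r-1,r'-1)$. The two events then contradict each other, in column $j$ in the first case and in column $i$ in the second.

It follows that $\operatorname{Var}W\le\nu$. Chebyshev's inequality and \eqref{eq:W} give the first estimate.

For the second, let $B_{(i,r,r')}$ consist of all $(j,v,v')$ such that $v$ or $v'$ is within distance $1$ of $r$ or $r'$. The events outside this set involve none of $\bX^{r-1},\bX^r,\bX^{r'-1},\bX^{r'}$, so Proposition~\ref{prop:cs} applies. At most $6k$ pairs $(v,v')$ occur in each $B_\alpha$, so $b_1\le\nu\cdot6k\lambda\le3k^3\lambda^2$. Also $b_2\le b_1$, since any two events are independent or disjoint. Together with \eqref{eq:W}, this proves the second estimate.
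\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
Let $N^t=L^t\setminus\{\bA^{t-1}\}$. The sizes of these sets sum to $D$ over each round. Since $\bA^{t-1}\in L^{t-1}$ for $t\ge2$, the set $S$ is the union of $\{\bA^0\}$ and the sets $N^t$ with $t\le n(R+1)$. So $|S|\le1+D(R+1)$, which gives the upper bound.

For the lower bound, Bonferroni's inequality gives
\[
|S|\ge D\min\{R,k\}-\sum_{1\le u<t\le kn}|N^u\cap N^t|\,\mathbf 1\{t\le nR\}.
\]
Fix $u<t$, with $t$ in round $r$. The list $(\bA^0,\bA^n,\dots,\bA^{rn})$ determines the intermediate profiles by updating one coordinate at a time, so it determines $N^u$ and $N^t$. Moreover, $t\le nR$ exactly when this list is fresh. By \eqref{eq:fresh}, the expectation of the $(u,t)$ term is at most the mean of $|N^u\cap N^t|$ computed from a uniformly chosen list.

If $t-u<n$, then player $s(t)$ does not move at times $u,\dots,t-1$. Her action equals $A^{t-1}_{s(t)}$ throughout $N^u$ and differs from it throughout $N^t$, so the intersection is empty. If $t-u\ge n$, then $\bA^{u-1}$ and $\bA^{t-1}$ use disjoint sets of entries, so in a uniformly chosen list they are independent and uniform on $\M$. The mean of $|N^u\cap N^t|$ is then $(m_{s(u)}-1)(m_{s(t)}-1)/\mu$. Summing over $u<t\le kn$ gives at most $(kD)^2/(2\mu)$, as required.
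\end{proof}

\end{document}
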